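\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathrm{NNARS}}

\title{A short proof of the minimax bounds\\ for adaptive rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rejection sampling turns evaluations of a density into exact independent samples, and its adaptive versions reuse past evaluations in order to waste fewer of them. Achdou, Lam, Carpentier and Blanchard showed that their algorithm NNARS is minimax optimal, up to logarithmic factors, over $s$-H\"older densities on $[0,1]^d$ that are bounded away from zero. We give short, self-contained proofs of both halves of this result. The upper bound follows from a deterministic lower bound on the proposal densities of NNARS. The lower bound follows from comparing the uniform density with one local perturbation at a time. We recover the original explicit constants, with one necessary correction: when $s/d>1/3$, the original upper bound requires a larger budget than was stated.
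\end{abstract}

\section{Introduction}

Suppose that we need independent samples from a density $f$ whose values are expensive to compute. Rejection sampling \citep{vonneumann,devroye} starts from an \emph{envelope} $G\ge f$, draws a point $X$ from the density proportional to $G$, and keeps it with probability $f(X)/G(X)$. Each attempt costs one evaluation of $f$ and succeeds with probability $1/\int G$.

\subsection{Adaptive rejection sampling}

When $f$ is regular, an evaluation also gives information about nearby points, so the envelope can be tightened along the way. The question is how many out of $n$ evaluations must still be lost. For $s$-H\"older densities in dimension $d$, \citet{achdou} found the answer to be $n^{1-s/d}$, up to logarithmic factors. Our purpose is to prove their result more simply.

\subsection{Literature review}

\paragraph{Closely related works.}
The model, the Nearest Neighbour Adaptive Rejection Sampling algorithm (NNARS) and the near-optimality theorem are all due to \citet{achdou}. Theirs is the only earlier proof that we know of, and we quote it from the arXiv version of October 2018.

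Their upper bound has to deal with a circularity. The estimate of $f$ is accurate if the earlier proposal densities were bounded below, and the next proposal density is shown to be bounded below if the estimate is accurate. They resolve this by an induction over two families of high-probability events. They then apply Bernstein's inequality in each round and convert the outcome into a bound in expectation. For the lower bound they reduce the problem to an auxiliary two-stage game, put a prior on balanced patterns of upward and downward bumps, and bound the posterior risk. We keep from their work the pointwise error bound for the estimator, the decomposition of the loss into steps, and the use of bumps in unvisited cells.

\paragraph{Other related works.}
Adaptive envelopes were introduced for log-concave densities by \citet{gilks}, and \citet{beliakov} used piecewise constant envelopes for Lipschitz densities. \citet{erraqabi} obtained a slower rejection rate over H\"older classes. \citet{chewi} study minimax rejection sampling for discrete distributions under shape constraints.

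Two of our tools are standard. The union bound for the covering radius of random points appears, for independent points, in \citet{reznikov}. Hiding a bump where an algorithm is unlikely to look is a classical argument of information-based complexity; see \citet{novak}, and \citet{holzmuller} for bump constructions in approximate sampling.

\subsection{Our contributions}

\begin{itemize}
\item \emph{Upper bound.} We observe that the circularity can be avoided. If $f>c$, then every proposal density of NNARS is at least $c/2$, \emph{however poor the current estimate is}. The expected loss can therefore be bounded directly, with no good events, no induction over rounds and no concentration inequality (Theorem~\ref{th:upper}).
\item \emph{Lower bound.} We count the rejections on the uniform density alone. Neither the auxiliary game nor the prior is needed, and the resulting bound is stronger and holds for every budget (Theorem~\ref{th:lower}).
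\item \emph{Constants.} We deduce the original explicit upper bound for all large budgets, and for all budgets if $s/d\le1/3$ (Corollary~\ref{cor:original}). We do not prove it for all budgets if $s/d>1/3$, because that statement is false (Proposition~\ref{pr:counter}).
\end{itemize}

Section~\ref{sec:setting} recalls the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the two bounds, and Section~\ref{sec:discussion} discusses the constants. The complete proofs of the two bounds are in Appendices~\ref{app:perfect}--\ref{app:lower} and rely on no result from the works above. Appendix~\ref{app:discussion} serves only the discussion.

\section{Setting}\label{sec:setting}

Let $f$ be a probability density on $[0,1]^d$ and let $n$ be the budget of evaluations. We write $\|\cdot\|$ for the supremum norm on $\mathbb R^d$. Inequalities between functions are meant to hold at every point.

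\subsection{Description of the problem}

\begin{definition}[Adaptive rejection sampler]
At each step $t=1,\dots,n$, the sampler uses $(X_i,f(X_i))_{i<t}$ to choose a function $G_t\ge0$ with integral $M_t\in(0,\infty)$. It draws $X_t$ from the proposal density $g_t=G_t/M_t$, and accepts $X_t$ if $U_t\le f(X_t)/G_t(X_t)$, where $U_t$ is a fresh uniform variable on $[0,1]$. The set of these samplers is denoted by $\mathcal A$.
\end{definition}

If $G_t\ge f$, then for every Borel set $E$,
\begin{equation}\label{eq:step}
\Po(X_t\in E,\ X_t\text{ accepted}\mid\text{past})=\int_E\frac{f}{G_t}\,g_t=\frac1{M_t}\int_Ef .
\end{equation}
In particular, step $t$ ends in a rejection with conditional probability $1-1/M_t$. The same identity gives the following standard fact, proved in Appendix~\ref{app:perfect}.

\begin{proposition}\label{pr:perfect}
If $G_t\ge f$ almost surely for all $t$, then the sampler is \emph{perfect}: its accepted points are the first terms of an i.i.d.\ sequence with density $f$.
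\end{proposition}

\paragraph{Definition of the loss.}
The loss $L_n$ is the number of rejections if $G_t\ge f$ for all $t\le n$, and it is $n$ otherwise. The rejection rate is $L_n/n$.

\subsection{Assumptions}

\begin{assumption}\label{ass:f}
For some $0<s\le1$, $H>0$ and $0<c<1$, and all $x,y\in[0,1]^d$,
\[
|f(x)-f(y)|\le H\|x-y\|^s\qquad\text{and}\qquad f(x)>c .
\]
\end{assumption}

Let $\F=\F(s,H,c,d)$ be the set of densities satisfying Assumption~\ref{ass:f}. Each of them is at most $1+H$, since its minimum is at most $1$. The excluded values of the parameters are degenerate: $H=0$ forces $f\equiv1$, and $c=1$ leaves no density at all. Throughout, we set
\[
\alpha=\frac sd,\qquad S_n=\sum_{t=1}^nt^{-\alpha}.
\]
We have $n^{1-\alpha}\le S_n\le n^{1-\alpha}(1+\log n)^\alpha$, the second bound by H\"older's inequality. If $\alpha<1$, comparison with an integral also gives $S_n\le n^{1-\alpha}/(1-\alpha)$.

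\section{The NNARS Algorithm}\label{sec:upper}

\subsection{Description of the algorithm}

The algorithm of \citet{achdou} works in rounds and keeps its envelope fixed during each round. For $n\ge2$, set
\[
N=\big\lceil2(10H)^{1/\alpha}c^{-1-1/\alpha}\log n\big\rceil,\qquad
p=\Big\lceil\frac3{2c}\Big\rceil,\qquad
K=\max\Big\{2,\Big\lceil\log_p\frac nN\Big\rceil\Big\},
\]
and assume $n>N$.\footnote{The original definition of $K$ has no maximum with $2$. This matters only if $n\le pN$, in which case the original description assigns both the length $N$ and the length $n$ to the first round. We keep the length $N$. Under the other reading the loss is trivially at most $pN=O(\log n)$.} Round $k$ ends at time $T_k$, where
\[
T_k=N(1+p+\dots+p^{k-1})\quad\text{for }k<K,\qquad T_K=n .
\]

\paragraph{Initialization.} In round $1$ the envelope is the constant $1+H$.

\paragraph{Loop.} In round $k+1$ the envelope is $\hat f_k+\hat r_k$, defined as follows.

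\begin{definition}[Approximate nearest neighbour estimator]\label{def:est}
Let $m_k=\lfloor T_k^{1/d}\rfloor+1$ and consider the grid $\mathcal C_k=\frac1{2m_k}\{1,\dots,2m_k-1\}^d$. Given $x$, let $u$ be the grid point nearest to $x$, let $X_i$ be the point nearest to $u$ among $X_1,\dots,X_{T_k}$, and put $\hat f_k(x)=f(X_i)$. Ties are broken in a fixed order. Finally, put
\[
D_k=\max_{u\in\mathcal C_k}\min_{i\le T_k}\|u-X_i\|,\qquad
\hat r_k=H\Big(D_k+\frac1{2m_k}\Big)^s .
\]
\end{definition}

\subsection{Upper bound on the loss}

\begin{theorem}\label{th:upper}
Let $f\in\F$, $n\ge 2$ and $n>N$. Then NNARS is a perfect sampler, and
\begin{equation}\label{eq:upper}
\E_fL_n(\NN)\le N+4H\Big(\frac{2p^2\log(9n)}{c}\Big)^{\alpha}S_n .
\end{equation}
\end{theorem}

The right-hand side is $O((\log n)^\alpha n^{1-\alpha})$ if $\alpha<1$, and $O(\log^2n)$ if $\alpha=1$. In every case this gives the rate $O(\log^2(n)\,n^{1-s/d})$ of \citet[Section~3.2]{achdou}, uniformly over $\F$. Their explicit bound, stated for $n\ge8$ and $N/n\le1/(2K^2)$, is
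\begin{align*}
B_n={}&40Hc^{-1}\big(1+\sqrt{2\log(3n)}\big)(\log(2n))^\alpha n^{1-\alpha}\\
&+\big(25+80c^{-1}+2(10H)^{1/\alpha}c^{-1-1/\alpha}\big)\log^2n .
\end{align*}

\begin{corollary}\label{cor:original}
We have $\sup_{f\in\F}\E_fL_n(\NN)\le B_n$ for all $n$ above a threshold depending only on $(s,H,c,d)$. If $\alpha\le1/3$, and so whenever $d\ge3$, this holds for all $n\ge8$ with $n>N$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}.

\paragraph{Sketch of the proof.}
The envelope $\hat f_k+\hat r_k$ has integral at most $1+2\hat r_k$. Every value of $\hat f_k$ is a value of $f$, so the envelope is also at least $c+\hat r_k$. The proposal density is therefore at least
\[
\frac{c+\hat r_k}{1+2\hat r_k}\ge\frac c2 ,
\]
whatever the size of $\hat r_k$. A union bound over the grid then shows that $\E\hat r_k=O((\log(T_k)/T_k)^\alpha)$. Each step of round $k+1$ is rejected with probability at most $2\E\hat r_k$, and we add up these probabilities.

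\section{Minimax Lower Bound on the Rejection Rate}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $\eta=\min\{1,H,2(1-c)\}$. For every $n\ge1$,
\[
\inf_{A\in\mathcal A}\ \sup_{f\in\F}\ \E_fL_n(A)\ge\frac{\eta\,2^{-s}4^{-\alpha}}{12(d+1)}\,S_n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $H=1$ and $c\le1/2$ we have $\eta=1$. Since $12(d+1)\le6\cdot4^d$ and $S_n\ge n^{1-\alpha}$, we obtain for every $n$ the bound
\[
3^{-1}2^{-1-3s-2d}5^{-s/d}n^{1-s/d},
\]
which \citet[Section~4]{achdou} give for large $n$. Their statement is printed with $c=1$, for which the class is empty; the value $c=1/2$ is the one in their accompanying sketch. A remark after our proof gives the same constant for every $c<1$ and large $n$.

\paragraph{Sketch of the proof.}
An invalid envelope costs $n$, so a good sampler is rarely invalid on any target. Run it on the uniform density, and consider at least $2t$ small perturbations of this density with disjoint supports. By time $t$ the sampler has visited at most half of the supports. It cannot rule out the other perturbations, so its envelope must cover most of them. This adds an excess mass of order $t^{-\alpha}$, and hence a rejection probability of the same order.

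\section{Discussion}\label{sec:discussion}

The last round of NNARS can be about $p^2$ times longer than all the earlier rounds together. This is why \eqref{eq:upper} contains a factor of order $c^{-3\alpha}$, where the first term of $B_n$ has $c^{-1}$. The difference is real, and the value $1/3$ in Corollary~\ref{cor:original} cannot be raised.

\begin{proposition}\label{pr:counter}
For any $s,d$ with $s/d>1/3$, there exist $H$, $c$, $f\in\F$ and $n\ge8$ with $N/n\le1/(2K^2)$ such that $\E_fL_n(\NN)>B_n$.
\end{proposition}

As a bound on the minimax loss, however, $B_n$ needs no correction. To see this, update the envelope at every step, using the upper bound familiar from Lipschitz optimization \citep{piyavskii,shubert}.

\begin{proposition}\label{pr:online}
The sampler with $G_1=1+H$ and $G_t(x)=\min_{i<t}\{f(X_i)+H\|x-X_i\|^s\}$ for $t\ge2$ is perfect for every $f\in\F$. Its expected loss is at most $1+4Hc^{-1}S_n$, which is at most $B_n$ for all $n\ge8$.
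\end{proposition}

The proof is a packing argument for successive nearest neighbour distances, of the kind used by \citet{kulkarni}. Together with Theorem~\ref{th:lower}, it shows that the minimax loss has exactly the order $S_n$, that is, $n^{1-s/d}$ if $s<d$ and $\log n$ if $s=d=1$. This sampler is less convenient than NNARS, whose proposals are piecewise constant and are rebuilt only $O(\log n)$ times. Both propositions are proved in Appendix~\ref{app:discussion}.

\section{Conclusion}

The near-optimality of NNARS rests on two elementary facts. The margin added to its estimator forces it to keep exploring the whole cube, and every reliable sampler must leave room for a bump in most of the cells that it has not visited. Our bounds concern $s\le1$ and densities bounded away from zero, as do the original ones. We have not addressed smoother or vanishing densities.

\appendix

\section{Proof of Proposition~\ref{pr:perfect}}\label{app:perfect}

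For the analysis, continue the run after time $n$ with $G_t=f$, so that infinitely many points $Y_1,Y_2,\dots$ are accepted. Fix Borel sets $E_1,\dots,E_j$. Let $W_t$ be the event that exactly $j-1$ points are accepted before step $t$ and that they lie in $E_1,\dots,E_{j-1}$ respectively. This event is determined by the past, so \eqref{eq:step} gives
\[
\Po(W_t,\ X_t\in E_j,\ X_t\text{ accepted})=\Po(W_t,\ X_t\text{ accepted})\int_{E_j}f .
\]
Summing over $t$ yields $\Po(Y_i\in E_i\ \forall i\le j)=\Po(Y_i\in E_i\ \forall i<j)\int_{E_j}f$. Hence the $Y_j$ are i.i.d.\ with density $f$. \qed

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Proof of Theorem~\ref{th:upper}}

\paragraph{The proposals are bounded below.}
By the triangle inequality, each $x$ is within distance $D_k+1/(2m_k)$ of the point $X_i$ that defines $\hat f_k(x)$. Thus $|\hat f_k-f|\le\hat r_k$, that is,
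\[
f\le\hat f_k+\hat r_k\le f+2\hat r_k .
\]
Since also $f\le1+H$, all the envelopes are valid. So NNARS is perfect and $L_n$ is its number of rejections. For a step $t$ of round $k+1$, integration gives $M_t\le1+2\hat r_k$. The values of $\hat f_k$ are values of $f$, so they exceed $c$, and
\begin{equation}\label{eq:key}
g_t\ge\frac{c+\hat r_k}{1+2\hat r_k}\ge\min\Big\{c,\frac12\Big\}\ge\frac c2 .
\end{equation}
In round $1$ we have $g_t=1\ge c/2$ as well.

\paragraph{The expected margin.}
Fix $k<K$, and write $T=T_k$ and $\lambda=2\log(9T)/(cT)$. A ball of radius $y\le1$ centred in the cube meets the cube in volume at least $y^d$. By \eqref{eq:key}, each $X_t$ falls in this ball with probability at least $cy^d/2$, conditionally on the past. The grid has $(2m_k-1)^d\le3^dT$ points, so
\[
\Po(D_k>y)\le3^dT\exp(-cTy^d/2).
\]
This also holds for $y>1$, where the left-hand side vanishes. Integrating the tail,
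\[
\frac{cT}2\,\E D_k^d\le\int_0^\infty\min\{1,3^dTe^{-z}\}\,dz=1+\log(3^dT)\le d\log(9T).
\]
By Jensen's inequality, $\E D_k\le(d\lambda)^{1/d}\le\frac32\lambda^{1/d}$. Moreover $1/(2m_k)\le\frac12T^{-1/d}\le\frac12\lambda^{1/d}$. Applying Jensen's inequality once more, we get
\[
\E\hat r_k\le H(2\lambda^{1/d})^s\le2H\lambda^\alpha .
\]

\paragraph{Summation.}
Round $1$ has $N$ steps. A step $t$ of round $k+1$ is rejected with probability $\E(1-1/M_t)\le2\E\hat r_k$. Therefore
\begin{equation}\label{eq:rounds}
\E_fL_n\le N+4H\sum_{k=1}^{K-1}(T_{k+1}-T_k)\Big(\frac{2\log(9T_k)}{cT_k}\Big)^\alpha .
\end{equation}
Each step $t$ of round $k+1$ satisfies $t\le p^{k+1}N\le p^2T_k$. Bounding $1/T_k$ by $p^2/t$ and $\log(9T_k)$ by $\log(9n)$ for each such step gives \eqref{eq:upper}. \qed

\paragraph{Remark on unnormalized targets.}
Suppose that $f$ satisfies Assumption~\ref{ass:f} but has an unknown integral $I$, and that the first envelope is a constant upper bound on $f$. Then \eqref{eq:key} becomes $g_t\ge(c+\hat r_k)/(I+2\hat r_k)\ge c/(2I)$, and the rejection probability is $1-I/M_t\le2\hat r_k/I$. So the sampler is perfect for $f/I$, and \eqref{eq:upper} holds with $(H/I,c/I)$ in place of $(H,c)$ and the same $N$ and $p$. Since $I\ge c$, we have $(H/I)(I/c)^\alpha\le H/c$, so the rate is uniform in $I$.

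\subsection{Proof of Corollary~\ref{cor:original}}

We only have to compare formulas. Note that $2\le p\le5/(2c)$.

Let $\alpha<1$ and $n\ge8$. Then $N$ is at most the second term of $B_n$. Since $\log(9n)\le\frac85\log(2n)$, the other term of \eqref{eq:upper} is at most $80Hc^{-3\alpha}(\log(2n))^\alpha n^{1-\alpha}/(1-\alpha)$. This is at most the first term of $B_n$ as soon as
\[
\frac{2c^{1-3\alpha}}{1-\alpha}\le1+\sqrt{2\log(3n)} .
\]
The condition holds for large $n$. If $\alpha\le1/3$, it holds for all $n\ge8$, because its left-hand side is then at most $3$.

Let $\alpha=1$ and $n\to\infty$. In \eqref{eq:rounds}, the ratio $(T_{k+1}-T_k)/T_k$ is at most $p$, except for the last one, which is at most $p^2$. Using $T_k\le p^kN$, $N=O(\log n)$ and $K\sim\log n/\log p$, we get
\[
\E_fL_n\le\frac{8Hp}c\sum_{k=1}^{K-2}\log(9p^kN)+O(\log n)=\Big(\frac{4Hp}{c\log p}+o(1)\Big)\log^2n .
\]
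Here $4p/(c\log p)\le10/(c^2\log2)<15c^{-2}$, whereas $B_n\ge20Hc^{-2}\log^2n$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Fix a sampler. The claimed bound is at most $n/24$, so we may assume that $\E_fL_n\le n/8$ for all $f\in\F$. An invalid envelope gives the loss $n$, hence
\begin{equation}\label{eq:valid}
\Po_f(G_t\not\ge f)\le\frac18\qquad\text{for all }f\in\F\text{ and }t\le n .
\end{equation}
Let $f_0\equiv1$, which belongs to $\F$. For this target, $L_n\ge\sum_t(1-\mathbf1\{G_t\ge1,\ X_t\text{ accepted}\})$. By \eqref{eq:step},
\begin{equation}\label{eq:split}
\E_{f_0}L_n\ge\sum_{t=1}^n\E_{f_0}\ell_t,\qquad\text{where }\ell_t=1-\frac{\mathbf1\{G_t\ge1\}}{M_t}.
\end{equation}
We now fix $t$ and bound $\E_{f_0}\ell_t$ from below.

\paragraph{The perturbations.}
Let $a$ be the least even integer with $a^d\ge4t$, so that $a\le2(4t)^{1/d}$. Cut the cube into $a^d$ open cubic cells of side $1/a$, and group them into $q=a^d/2\ge2t$ pairs $(Q_j^+,Q_j^-)$. For a cell $Q$, let $b_Q(x)$ be the distance from $x$ to $\mathbb R^d\setminus Q$. Its graph is a pyramid of height $1/(2a)$ and volume $a^{-d-1}/(2(d+1))$. Put
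\[
f_j=1+\eta a^{1-s}\big(b_{Q_j^+}-b_{Q_j^-}\big),\qquad j=1,\dots,q .
\]
The difference in parentheses is $1$-Lipschitz, because each pyramid is, and any segment from $Q_j^+$ to $Q_j^-$ contains a point where both vanish. Its oscillation is $1/a$. Thus
\[
|f_j(x)-f_j(y)|\le\eta a^{-s}\min\{1,a\|x-y\|\}\le H\|x-y\|^s .
\]
Also $\int f_j=1$ and $f_j>1-\eta/2\ge c$, so $f_j\in\F$. The mass $w=\int_{Q_j^+}(f_j-1)$ does not depend on $j$, and
\[
qw=\frac{\eta a^{-s}}{4(d+1)}\le\frac18 .
\]

\paragraph{The envelope covers many perturbations.}
Let $V_j$ be the event that one of $X_1,\dots,X_{t-1}$ lies in $Q_j^+\cup Q_j^-$. The targets $f_0$ and $f_j$ agree outside this pair of cells. A trajectory $(X_1,\dots,X_{t-1})$ that avoids the pair therefore has the same likelihood, and produces the same $G_t$, under both targets. By \eqref{eq:valid},
\[
\Po_{f_0}(V_j^c,\ G_t\not\ge f_j)=\Po_{f_j}(V_j^c,\ G_t\not\ge f_j)\le\frac18 .
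\]
At most $t-1\le q/2$ of the events $V_j$ occur. So the number $J$ of indices $j\in\{1,\dots,q\}$ with $G_t\ge f_j$ satisfies
\[
\E_{f_0}J\ge q-\frac q2-\frac q8=\frac{3q}8 .
\]

\paragraph{The cost of covering them.}
If $G_t\ge1$, then $M_t\ge1+Jw$, since the cells are disjoint. In that case $\ell_t\ge Jw/(1+Jw)\ge\frac89Jw$. Otherwise $\ell_t=1$, and the same bound holds. Consequently
\[
\E_{f_0}\ell_t\ge\frac{qw}3\ge\frac{\eta\,2^{-s}(4t)^{-\alpha}}{12(d+1)},
\]
and \eqref{eq:split} gives the theorem. \qed

\paragraph{Remark on $c>1/2$.}
Let $H=1$ and $1/2<c<1$. In the proof, replace $\eta$ by $1$ and use at every step the value of $a$ chosen for $t=n$. Then $f_j\ge1-a^{-s}/2>c$ for large $n$, and we obtain the lower bound $2^{-s}4^{-\alpha}n^{1-\alpha}/(12(d+1))$ for such $n$.

\section{Proofs for Section~\ref{sec:discussion}}\label{app:discussion}

\subsection{Proof of Proposition~\ref{pr:counter}}

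We take $H=16$ and let $c\to0$. Implicit constants depend only on $s$ and $d$. The density
\[
f(x)=2c+8(1-2c)\max\{x_1-1/2,\,0\}
\]
belongs to $\F$ and gives mass $c$ to the half-cube $\{x_1\le1/2\}$. Its H\"older constant is at most $H/2$. Hence $|\hat f_k-f|\le\hat r_k/2$, and $M_t\ge1+\hat r_k/2$ in round $k+1$.

The integer $N=N(n)$ is nondecreasing in $n$ and grows logarithmically. So there is a largest $n$ with $n\le p^{12}N(n)$, and it satisfies $n=p^{12}N(n)$. For this budget, $K=12$ and $N/n=p^{-12}\le1/(2K^2)$. Moreover $n\ge c^{-12}$, $\log n\lesssim\log(1/c)$, and $T:=T_{11}\asymp c^2n$. We claim that
\begin{equation}\label{eq:claim}
\E_fL_n\gtrsim c^{-3\alpha}n^{1-\alpha}.
\end{equation}

If $\E_fL_n>cT$, the claim follows from $cT\asymp c^3n$ and $n^\alpha\ge c^{-12\alpha}\ge c^{-3-3\alpha}$.

Suppose instead that $\E_fL_n\le cT$, and count the points among $X_1,\dots,X_T$ that fall in the half-cube. In expectation, at most $cT$ of them are rejected and, by \eqref{eq:step}, at most $cT$ are accepted. So with probability at least $1/2$ there are at most $4cT$ of them. The balls of radius $\rho=D_{11}+1/(2m_{11})$ around $X_1,\dots,X_T$ cover the cube. If $\rho\le1/4$, those centred in the half-cube cover $\{x_1\le1/4\}$. On the event just described we thus have $\rho>1/4$ or $4cT(2\rho)^d\ge1/4$. As $cT\to\infty$, both cases give $\hat r_{11}\gtrsim(cT)^{-\alpha}$. Each of the $n-T\ge n/2$ steps of the last round is then rejected with conditional probability $\gtrsim(cT)^{-\alpha}$, which proves \eqref{eq:claim}.

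On the other hand, $B_n\lesssim(c^{-1}n^{1-\alpha}+c^{-1-1/\alpha})\log^2(1/c)$. Using \eqref{eq:claim} and $n\ge c^{-12}$, we find
\[
\frac{B_n}{\E_fL_n}\lesssim\big(c^{3\alpha-1}+c^{11-9\alpha-1/\alpha}\big)\log^2(1/c)\longrightarrow0,
\]
because $3\alpha>1$ and $9\alpha+1/\alpha\le10$ for $1/3<\alpha\le1$. \qed

\subsection{Proof of Proposition~\ref{pr:online}}

H\"older regularity gives $G_t\ge f$, so the sampler is perfect. For $t\ge2$, let $\delta_t=\min_{i<t}\|X_t-X_i\|$. Then $G_t(X_t)\le f(X_t)+2H\delta_t^s$. Given $X_1,\dots,X_t$, step $t$ is therefore rejected with probability at most $2H\delta_t^s/c$.

Let $\delta_{(j)}$ be the $j$-th largest of $\delta_2,\dots,\delta_n$. The $j$ points with the largest $\delta_t$, together with $X_1$, are at mutual distances at least $\delta_{(j)}$. Cut the cube into $\lfloor j^{1/d}\rfloor^d\le j$ equal cubic cells. Two of these $j+1$ points share a cell, so $\delta_{(j)}\le1/\lfloor j^{1/d}\rfloor\le2j^{-1/d}$. Hence $\sum_{t\ge2}\delta_t^s\le2S_n$ on every trajectory, and $\E_fL_n\le1+4Hc^{-1}S_n$. The comparison with $B_n$ follows from $S_n\le n^{1-\alpha}(1+\log n)^\alpha\le2n^{1-\alpha}(\log(2n))^\alpha$. \qed

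\end{document}
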